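# ONE-PATH ESTIMATION FOR SCALAR MCKEAN–VLASOV EQUATIONS: A RISK BOUND WITHOUT INVERTIBILITY CONDITION AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar McKean–Vlasov equation with potential $b$, interaction $\phi$ and invariant density $\rho$, observed continuously in stationary regime. Comte, Genon-Catalot and Larédo bounded the risk associated with the loss $\int(\hat b-b+(\hat\phi-\phi)\star\rho)^2\rho$, using four paths and a dimension-free lower bound on a Gram matrix. We show that such a lower bound never holds. Assuming only polynomial growth and a dissipative drift, we prove a risk bound for a ridge estimator built from one path of length $T$. It contains their bound, needs no condition on the Gram matrix, and allows infinite-dimensional spaces of interactions. A data-driven version attains the rate $T^{-2\beta/(2\beta+1)}$ when $b$ has $\beta\ge1$ derivatives of polynomial growth. If $b$ also lies in a known finite-dimensional space and $\phi$ has $s$ such derivatives, it attains $T^{-(2\beta+2s+3)/(2\beta+2s+4)}$. Both rates are minimax, the second for a least favourable potential depending on $T$. The loss does not separate $b$ from $\phi$.

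**Mathematics Subject Classification.** 62G05, 62M05, 60J60.

**Keywords and phrases:** McKean–Vlasov equation, interaction function, local time, oracle inequality, minimax rate.

## 1. Introduction

A McKean–Vlasov equation describes a typical particle of a large population in mean-field interaction [1, 2]. We consider the scalar model
$$dX(t)=-[b(X(t))+\phi\star\mu_t(X(t))]dt+\sigma dW(t),\tag{1.1}$$
where $\mu_t$ is the law of $X(t)$, $W$ is a Brownian motion, and the potential $b$ and the interaction $\phi$ are unknown.

One part of the statistical literature assumes that many particles are observed, see [3–5]. In particular, [4] studies a least squares estimator of $\phi$ in which the law is replaced by an empirical measure. On linear spaces, it requires a growth condition on an inverse Gram matrix. In [5], $\phi$ is recovered by deconvolution from a snapshot, and the regularity of $b$ is shown to influence the rates.

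Another part assumes that a few long trajectories are observed. For $\phi=0$, this is classical drift estimation [6, 7], and non-compact supports are treated in [8] under a stability condition. For $\phi\ne0$, parametric methods are given in [9, 10], and a series method for known $b$ in [11].

The joint nonparametric problem was studied by Comte, Genon-Catalot and Larédo [12]. With $\rho$ the invariant density, they introduce the seminorm
$$\|(u,v)\|_V^2=\int(u+v\star\rho)^2\rho .$$
The law of a stationary path depends only on $b+\phi\star\rho$, so the two functions cannot be separated in general ([11], Prop. 3.4). The seminorm measures the identifiable part.

Let $S_m$ and $\Sigma_p$ be spanned by the first $m$ and $p$ elements of orthonormal bases $(\varphi_j)$ and $(\theta_j)$ of bounded differentiable functions. Set $L_\varphi(m)=\sup_x\sum_{j<m}\varphi_j^2(x)$, and define $L_\theta(p)$ likewise. Theorem 3.3 of [12] gives an estimator, based on four independent paths, with risk at most
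$$\inf_{(u,v)\in S_m\times\Sigma_p}\|(b-u,\phi-v)\|_V^2+C\,\frac{L_\varphi(m)+L_\theta(p)}T.\tag{1.2}$$
It assumes convexity, smoothness and stationarity ([H1]–[H4] there), and $L_\varphi(m)+L_\theta(p)\le T$. It also assumes [H5]: the Gram matrix $\mathbf V_{m,p}$ of the seminorm satisfies $\|\mathbf V_{m,p}^{-1}\|_{\rm op}\le s_0$ for all $m,p$. The estimator uses $s_0$, and the constant produced by the proof contains $s_0^4$. The order of the bias and the theory of model selection are left open.

We improve this theorem as follows.

- We show that [H5] never holds, so that (1.2) has content only with a constant that grows with the dimensions. We replace it by a bound whose constant does not depend on the spaces.
- We use one path, and need neither convexity nor smoothness. When $\mathbf V_{m,p}$ is invertible, we recover (1.2) without $L_\theta(p)$ and with the first power of $\|\mathbf V_{m,p}^{-1}\|_{\rm op}$.
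- We obtain minimax rates and attain them adaptively. With the one derivative assumed in [12], the rate is $T^{-2/3}$. If $b$ is known up to finitely many linear parameters, the worst-case rate is $T^{-7/8}$.

The first exponent is the usual one for a drift. To our knowledge the second is new. It is better than the exponent $6/7$ suggested by the three derivatives of $\phi\star\rho$.

Several tools are borrowed. Tikhonov regularization was used for mean-field kernels in [13], and the effective dimension is standard in ridge regression [14]. The martingale representation of local time comes from [15]. We derive from it a weighted uniform bound, while unweighted ones can be found in [16]. Our lower bounds adapt the van Trees method [17] to a loss in which the estimator is convolved with the unknown density.

Section 2 gives the assumptions and the local time estimates. Section 3 defines the estimator, bounds its risk and treats model selection. Section 4 gives the rates, Section 5 concludes, and Section 6 contains the proofs.

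## 2. Assumptions and preliminaries

Write $\langle x\rangle=1+|x|$ and fix $A,\kappa,\sigma>0$ and $\ell\ge1$. A *model* is a triple $(b,\phi,\rho)$ satisfying:

- **[A1]** The functions $b,\phi$ are Borel and $|b(x)|+|\phi(x)|\le A\langle x\rangle^\ell$.
- **[A2]** The probability density $\rho$ has a finite moment of order $\ell$ and, with $f=b+\phi\star\rho$,
$$\rho(x)=\rho(0)\exp\Big(-\frac2{\sigma^2}\int_0^xf\Big),\qquad \operatorname{sign}(x)f(x)\ge\kappa|x|-A.$$

We observe the stationary solution of $dX=-f(X)dt+\sigma dW$, which solves (1.1) with $\mu_t=\rho$. Throughout, $T\ge3$.

For an integer $k\ge1$, let $\mathcal C^k$ be the set of $C^k$ functions $g$ with $|g^{(j)}(x)|\le A\langle x\rangle^\ell$ for $0\le j\le k$. In $\mathcal C^0$ we require only measurability and the growth bound.

Assumptions [H1]–[H4] of [12] give $\inf f'>0$. They imply [A1]–[A2] and $b,\phi\in\mathcal C^1$, for suitable constants. Our assumptions also allow discontinuous interactions, double wells and several invariant laws.

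Constants $C,c>0$ depend only on $A,\kappa,\ell,\sigma$ and on the smoothness indices and moment orders involved. The norm of $\mathbb L^2=\mathbb L^2(dx)$ is $\|\cdot\|$, that of $\mathbb L^2(\rho)$ is $\|\cdot\|_\rho$, and that of $\mathbb L^q(\mathbb P)$ is $\|\cdot\|_{(q)}$. We write $Y\preceq y$ if $\|Y\|_{(q)}\le C_q\,y$ for every $q\ge1$. Finally, $e_k(x)=e^{\mathrm ikx}$ and $g^*(k)=\int ge_{-k}$.

**Proposition 2.1.** *Assume [A1]–[A2]. For $x$ between $0$ and $y$,*
$$\rho(y)\le C\rho(x)e^{-c\langle y\rangle|y-x|}.\tag{2.1}$$
*Moreover, $\rho(x)\le Ce^{-cx^2}$, $|f(x)|\le C\langle x\rangle^\ell$, and $\int_{\{\rho<1/T\}}(T\rho)^\epsilon\le C_\epsilon$ for every $\epsilon>0$. If $b\in\mathcal C^\beta$, then $|\rho^{(j)}(x)|\le C\langle x\rangle^{j\ell}\rho(x)$ a.e. for $j\le\beta+1$.*

Let $\hat\rho(x)$ be the local time of $X$ at level $x$ and time $T$, divided by $\sigma^2T$. It is a continuous, compactly supported probability density, and $\int h\hat\rho=T^{-1}\int_0^Th(X(t))dt$ ([18], Chap. VI). Set
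$$\delta=\hat\rho-\rho,\qquad\rho_T=\rho+\frac1T,\qquad l_T=(\log T)^{\ell+1/2},\qquad\nu(h)=\frac\sigma T\int_0^Th(X(t))dW(t).$$

**Proposition 2.2.** *Under [A1]–[A2],*
$$\sup_x\frac{\delta^2(x)}{\rho_T(x)}\preceq\frac1T,\qquad\int\frac{f^2\delta^2}{\rho_T}\preceq\frac{l_T}T,\qquad\int(1+f^2)\delta^2\preceq\frac1T,\tag{2.2}$$
$$\|\hat\rho(x)\|_{(q)}\le C\rho(x)+\frac CT(T\rho(x))^{1/(2q)}\mathbf 1_{\rho(x)<1/T},\tag{2.3}$$
$$\int|\delta^*(k)\nu(e_k)|^2dk\preceq T^{-2}.\tag{2.4}$$

The first bound compares $\hat\rho+1/T$ with $\rho+1/T$ on the whole line, without logarithmic loss. It takes the place of [H5].

## 3. Estimation method and risk bound

### 3.1. Approximation spaces

Let $S_m$ be spanned by any orthonormal functions $\varphi_0,\dots,\varphi_{m-1}$ of $\mathbb L^2$. Let $\Sigma\subset\mathbb L^2$ be a separable Hilbert space with norm $\|\cdot\|_\Sigma\ge\|\cdot\|$. Examples are $\Sigma_p$ with the $\mathbb L^2$ norm, the whole of $\mathbb L^2$, and Sobolev spaces. For $\vartheta=(u,v)\in\mathcal H=S_m\times\Sigma$, put
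$$|\vartheta|^2=\|u\|^2+\|v\|_\Sigma^2,\qquad G\vartheta=u+v\star\rho,\qquad\hat G\vartheta=u+v\star\hat\rho .$$

### 3.2. The Gram operator

If $(\vartheta_j)$ is an orthonormal basis of $\mathcal H$, then $\sum_j(G\vartheta_j)^2(x)$ is the squared norm of the linear form $\vartheta\mapsto G\vartheta(x)$. Hence
$$\sum_j(G\vartheta_j)^2(x)\le\sum_{j<m}\varphi_j^2(x)+\|\rho\|^2.\tag{3.1}$$
So the form $\|\cdot\|_V^2$ defines a trace class operator on $\mathcal H$. Let $(\lambda_j)$ be its eigenvalues, and define the effective dimension
$$\mathcal N=\sum_j\min(1,T\lambda_j).$$
When $\Sigma=\Sigma_p$, this operator is $\mathbf V_{m,p}$. We then write $s_{m,p}=\|\mathbf V_{m,p}^{-1}\|_{\rm op}\in(0,\infty]$.

**Proposition 3.1.** *For every model and all orthonormal systems,*
$$s_{m,p}\ge\max\Big\{\frac p{\|\rho\|^2},\ \frac{m+p}{L_\varphi(m)+\|\rho\|^2}\Big\}.$$
*In particular, Assumption [H5] of [12] is never satisfied.*

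### 3.3. Definition of the estimator

For a deterministic function $h$, let
$$J(h)=-\frac1T\int_0^Th(X(t))dX(t)=\int hf\hat\rho-\nu(h).$$
If $h$ is $C^1$, Itô's formula gives $J(h)=\frac{\sigma^2}2\int h'\hat\rho-T^{-1}\int_{X(0)}^{X(T)}h$. Up to the boundary term, this is the moment statistic of [10, 12]. The stochastic integral form is suggested in [12], Section 6.1.

The function $v\star\hat\rho$ depends on the whole path. We therefore define
$$J(v\star\hat\rho)=\frac1{2\pi}\int v^*(k)\hat\rho^*(k)J(e_k)\,dk,$$
and define $\nu(v\star g)$ by the same formula for $g\in\{\rho,\hat\rho,\delta\}$. By (2.4) and $\mathbb E\int|\rho^*(k)\nu(e_k)|^2dk<\infty$, these are a.s. continuous linear forms in $v\in\mathbb L^2$. The identity $J(h)=\int hf\hat\rho-\nu(h)$ persists by Fourier inversion. For fixed $v$, the stochastic Fubini theorem shows that $\nu(v\star\rho)$ is the Itô integral.

For $\tau\ge1$, the estimator $(\hat b,\hat\phi)=\hat\vartheta$ is the unique minimizer over $\mathcal H$ of
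$$\int(\hat G\vartheta)^2\hat\rho-2J(\hat G\vartheta)+\frac\tau T|\vartheta|^2.\tag{3.2}$$
It solves a linear equation and uses no unknown constant.

### 3.4. Study of the risk

**Theorem 3.2.** *Assume [A1]–[A2]. The following bounds hold for all $S_m$, $\Sigma$ and $\tau\ge1$, with $C$ depending only on $A,\kappa,\ell,\sigma$.*

*(i) Without further assumption,*
$$\begin{aligned}\mathbb E\|(\hat b-b,\hat\phi-\phi)\|_V^2\le{}&\Big(1+\frac C\tau\Big)\inf_{\vartheta\in\mathcal H}\Big\{\|\vartheta-(b,\phi)\|_V^2+\frac{\tau|\vartheta|^2}T\Big\}\\&+C\,\frac{\mathcal N+\min(m,L_\varphi(m))+l_T}T.\end{aligned}\tag{3.3}$$

*(ii) If $\Sigma=\Sigma_p$ with the $\mathbb L^2$ norm, $p\ge1$ and $s_{m,p}<\infty$, then*
$$\mathbb E\|(\hat b-b,\hat\phi-\phi)\|_V^2\le\inf_{\vartheta\in\mathcal H}\|\vartheta-(b,\phi)\|_V^2+C\,\frac{m+p+\tau s_{m,p}}T.$$

For $\tau=1$, Proposition 3.1 bounds the last term of (ii) by $Cs_{m,p}(1+L_\varphi(m))/T$. Thus (ii) gives (1.2) for every pair $(m,p)$ with $s_{m,p}\le s_0$.

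Part (i) does not involve $s_{m,p}$. Its price is the factor $1+C/\tau$ and the term $\tau|\vartheta|^2/T$. Section 4 shows that this price does not affect the rates.

### 3.5. Order of the variance term

**Proposition 3.3.** *Assume [A1]–[A2].*

*(i) Let $b\in\mathcal C^\beta$. Suppose that $\|v\|_\Sigma^2\ge\gamma\int(v^{(s)})^2e^{-2|x|}dx$ on $\Sigma$, for some integer $s\ge0$ and some $\gamma\ge1$. Then*
$$\mathcal N\le m+C\log T+C(T/\gamma)^{1/(2\beta+2s+3)}.$$

*(ii) Let $S_m$ and $\Sigma_p$ be spanned by the Hermite functions $h_0,\dots,h_{m-1}$ and $h_1,h_3,\dots,h_{2p-1}$, with $m,p\le T$. Then*
$$\mathcal N+L_\varphi(m)\le C\big(\sqrt{(m+p)\log T}+\log T\big).$$

The condition in (i) always holds with $s=0$ and $\gamma=1$. Under the assumptions of [12], the interaction therefore contributes at most $CT^{1/5}$ to $\mathcal N$, however large $p$ is.

Part (ii) gives the variance order of [12], Section 3.7, up to logarithmic terms. The constant is now free of $m$ and $p$.

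### 3.6. Model selection

Suppose for notational convenience that the path is observed on $[0,2T]$. Let $(\mathcal H_i)_{i\in\mathcal M}$ be a finite family of spaces as in Section 3.1. Compute each $\hat\vartheta_i$ on $[0,T]$ with $\tau=1$.

Let $\tilde\vartheta$ be a minimizer among the $\hat\vartheta_i$ of the contrast (3.2), computed on $[T,2T]$ with penalty $(\|u\|^2+\|v\|^2)/T$.

**Theorem 3.4.** *Assume [A1]–[A2], and let $B_i$ be the right-hand side of (3.3) for $\mathcal H_i$ and $\tau=1$. Then*
$$\mathbb E\|\tilde\vartheta-(b,\phi)\|_V^2\le C\min_{i\in\mathcal M}B_i+C\,\frac{\log|\mathcal M|}T.$$

Stationarity of the observed path can be relaxed.

**Corollary 3.5.** *Let $(b,\phi,\rho)$ be a model. Suppose that the observed path solves (1.1) with an initial density $\mu_0$, and that $\int\mu_0^2/\rho$ and $\int_0^\infty\|\phi\star\mu_t-\phi\star\rho\|_\infty^2dt$ are finite. Then Theorems 3.2 and 3.4 hold with constants that also depend on these two integrals.*

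## 4. Minimax rates

Let $\mathcal P$ be a known linear space of locally bounded Borel functions, of finite dimension $d\ge0$. Let $\beta,s\ge0$ and $a\ge\max(\beta,1)$ be integers. Denote by $\mathcal F(\beta,a,s)$ the set of models such that
$$b\in\mathcal C^\beta,\qquad\phi\in\mathcal C^s,\qquad b-b_0\in\mathcal C^a\ \text{ for some }b_0\in\mathcal P.$$
For $a=\beta$, the potential is entirely unknown. We also allow $a=\infty$, which by convention means $b\in\mathcal P$.

Let $R=\lceil\log T\rceil$. Cut each interval $[k,k+1]\subset[-R,R]$, $k\in\mathbb Z$, into $\lceil M/\langle k\rangle^2\rceil$ equal cells. Let $E_{n,M}$ consist of the functions that are polynomials of degree less than $n$ on each cell and vanish outside $[-R,R]$.

We apply Section 3.6 to the spaces $S=E_{n,M}+\mathcal P\mathbf 1_{[-R,R]}$ and to the spaces $\Sigma$ defined by finiteness of
$$\|v\|_\Sigma^2=\|v\|^2+\gamma\int(v^{(s')})^2e^{-2|x|}dx .$$
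The integers $n,M,\gamma\ge1$ and $s'\ge0$ range up to $\lceil T\rceil$. The resulting estimator $\tilde\vartheta$ does not use $\beta,a,s,A,\kappa$ or $\ell$.

**Theorem 4.1.** *Let $\alpha=\min(a,\beta+s+3/2)$. For $T$ large enough, with $C$ also depending on $d$,*
$$\sup_{\mathcal F(\beta,a,s)}\mathbb E\|\tilde\vartheta-(b,\phi)\|_V^2\le CT^{-2\alpha/(2\alpha+1)}.$$

For the converse, an estimator is any measurable pair $(\hat b,\hat\phi)$ such that $\int(\hat b^2+\hat\phi^2)e^{-|x|}dx$ is finite for each sample. No bound on its size is imposed. Fix $\varepsilon\in(0,1/4]$. Let $\mathcal U^k$ be the set of odd functions in $C_c^\infty(\mathbb R)$ whose derivatives of orders $0,\dots,k$ are bounded by $\varepsilon$.

**Theorem 4.2.** *Suppose that a fixed number of independent stationary paths are observed on $[0,T]$. Let $a\ge1$ and $\beta,s\ge0$ be integers. There is $c>0$, also depending on $\varepsilon$ and on the number of paths, such that the following holds for large $T$.*

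*(i) Over the models with $\phi=0$ and $b(x)=x+w(x)$, $w\in\mathcal U^a$, every estimator has maximal risk at least $cT^{-2a/(2a+1)}$.*

*(ii) There is a potential $b_T(x)=x+w_T(x)$, $w_T\in\mathcal U^\beta$, with the following property. Over the models with $b=b_T$ and $\phi\in\mathcal U^s$, every estimator has maximal risk at least*
$$cT^{-(2\beta+2s+3)/(2\beta+2s+4)}.$$

These models satisfy [A1]–[A2] whenever $A\ge2$ and $\kappa\le1$. They satisfy [H1]–[H4] of [12] when $\beta,s\ge1$. For such $A,\kappa$, the rate of Theorem 4.1 is therefore minimax for every $\mathcal P$ if $a<\beta+s+3/2$. Otherwise it is minimax for the least favourable $\mathcal P$ of dimension $d\ge1$, as is seen by taking $\mathcal P\ni b_T$.

Theorem 4.2 is not a direct consequence of lower bounds for drift estimation. Indeed, $\hat b+\hat\phi\star\rho$ is not a statistic: it involves the true $\rho$, which determines $f$. The proof uses test functions that cancel every convolution operator.

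## 5. Concluding remarks

One path and a ridge term of order $1/T$ suffice to control the risk of [12] on arbitrary approximation spaces. With a Sobolev penalty, the interaction is estimated at the rate of a function with $\beta+s+3/2$ derivatives. This is half a derivative more than $\phi\star\rho$ is guaranteed to have.

The second lower bound concerns a rough potential that depends on $T$, and a particular potential may allow a faster rate. We have not treated non-integer smoothness, discrete observations or higher dimensions.

## 6. Proofs

### 6.1. Proof of Proposition 2.1

For $z>0$, [A2] gives $f(z)\ge\frac\kappa2\langle z\rangle-C\mathbf 1_{z\le C}$. Integrating from $x$ to $y$ proves (2.1) on $\mathbb R_+$, and $\mathbb R_-$ is symmetric.

Taking $x=y/2$ yields $\langle y\rangle^\ell\rho(y)\le C\rho(y/2)$. Hence $\int\langle y\rangle^\ell\rho\le C$ and $|f|\le C\langle x\rangle^\ell$. It follows that $\rho\ge c\rho(0)$ on $[0,1]$, so $\rho(0)\le C$. Taking $x=0$ in (2.1) gives the Gaussian bound.

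If $x_0=\inf\{x\ge0:\rho(x)<1/T\}$, then $T\rho(y)\le Ce^{-c(y-x_0)}$ for $y\ge x_0$. Together with the same argument on $\mathbb R_-$, this bounds the integral of $(T\rho)^\epsilon$.

Finally, suppose that the derivative bounds hold up to order $j\le\beta$. Then $f^{(i)}=b^{(i)}+\phi\star\rho^{(i)}$ is bounded by $C\langle x\rangle^\ell$ for $i\le j$. Leibniz's rule applied to $\rho'=-2\sigma^{-2}f\rho$ gives order $j+1$. □

### 6.2. Proof of Proposition 2.2

*Step 1: representation.* Let $F$ be the distribution function of $\rho$, and put
$$k_x(y)=\frac{2\rho(x)}{\sigma^2\rho(y)}\big(\mathbf 1_{y>x}-F(y)\big),\qquad Y(k)=\frac1T\int_{X(0)}^{X(T)}k(y)dy-\nu(k).$$
The function $k_x$ jumps by $2/\sigma^2$ at $x$, and $\frac{\sigma^2}2k_x'-fk_x=-\rho(x)$ a.e. elsewhere. The Itô–Tanaka formula gives $\delta(x)=Y(k_x)$, as in [15].

By (2.1), $|k_x(y)|\le C\rho(x)/\langle y\rangle$ if $y$ is not between $0$ and $x$. Otherwise, $|k_x(y)|\le C\rho(x)/\rho(y)\le Ce^{-c\langle x\rangle|x-y|}$. Therefore
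$$\|k_x\|_\infty\le C,\qquad\int k_x^2\le\frac C{\langle x\rangle},\qquad\int k_x^2\rho\le\frac{C\rho(x)}{\langle x\rangle}.\tag{6.1}$$
In particular, $\mathbb E\hat\rho(x)=\rho(x)$ by stationarity.

*Step 2: pointwise moments.* Fix $q\ge2$ and let $\Lambda=\sup_x\|\hat\rho(x)\|_{(q)}/\rho_T(x)$. It is finite because the $k_x$ are uniformly bounded. The Burkholder–Davis–Gundy and Minkowski inequalities give
$$\|\nu(k)\|_{(2q)}^2\le\frac CT\int k^2(y)\|\hat\rho(y)\|_{(q)}dy.\tag{6.2}$$
The boundary term of $Y(k)$ is at most $\|k\|\,|X(T)-X(0)|^{1/2}/T$. Hence
$$\|Y(k)\|_{(q)}^2\le\frac{C(1+\Lambda)}T\int k^2\rho_T.\tag{6.3}$$
With (6.1) and $1/T\le\rho_T$, this yields $\Lambda\le1+C\sqrt{1+\Lambda}$. Thus $\Lambda\le C$ and
$$\|\delta(x)\|_{(q)}^2\le\frac{C\rho_T(x)}{T\langle x\rangle}.\tag{6.4}$$

If $\rho(x)<1/T$, then
$$\mathbb E\hat\rho(x)^q\le\big(\mathbb E\hat\rho(x)\,\mathbb E\hat\rho(x)^{2q-1}\big)^{1/2}\le CT^{-q}(T\rho(x))^{1/2}.$$
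This proves (2.3). From (2.3) and (6.4) we get
$$\|\delta(x)\|_{(q)}\le CT^{-1/2}\rho(x)^{1/(2q)},\qquad\Big\|\frac{\delta^2(x)}{\rho_T(x)}\Big\|_{(q)}\le\frac CT\min\{1,(T\rho(x))^{1/(2q)}\}.$$
Integrating with the help of Proposition 2.1 gives the last two bounds of (2.2). It also gives $\int(1+|f|)|\delta|\preceq T^{-1/2}$.

*Step 3: the supremum.* Cut $[j,j+1]$ into $\lceil\langle j\rangle^{2\ell}\rceil$ equal intervals, and let $I$ be one of them. For $x<x'$ in $I$, we have $|\log\rho(x)-\log\rho(x')|\le C|x-x'|^{1/2}$ and
$$k_x-k_{x'}=\frac{2\rho(x)}{\sigma^2\rho}\mathbf 1_{(x,x']}+\Big(\frac{\rho(x)}{\rho(x')}-1\Big)k_{x'}.$$
By (6.1) and (6.3), $\|\delta(x)-\delta(x')\|_{(q)}^2\le C\rho_T(x)|x-x'|/T$.

The values of $\rho_T$ on $I$ are comparable. For $q>2$, Kolmogorov's chaining inequality and (6.4) therefore give
$$\mathbb E\sup_I(T\delta^2/\rho_T)^{q/2}\le C\big(\langle j\rangle^{-1}+|I|\big)^{q/2}\le C\langle j\rangle^{-q/2}.$$
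The sum over all intervals converges for $q>4\ell+2$. This proves the first bound of (2.2).

*Step 4: the Fourier bound.* Apply Itô's formula to $e_k(X)$ and subtract the expectation. This gives
$$\frac{\sigma^2k^2}2|\delta^*(k)|\le\frac2T+|k|\int|f\delta|+|k|\,|\nu(e_k)|.$$
Also $|\delta^*(k)|\le\int|\delta|$ and $|\nu(e_k)|\preceq T^{-1/2}$. Hence $|\delta^*(k)|\preceq T^{-1/2}\langle k\rangle^{-1}$, and (2.4) follows from the Hölder and Minkowski inequalities. □

### 6.3. Proof of Proposition 3.1

By (3.1), the trace of $\mathbf V_{m,p}$ is at most $L_\varphi(m)+\|\rho\|^2$. The trace of its $p\times p$ interaction block is at most $\|\rho\|^2$. The smallest eigenvalue is no larger than any diagonal entry, which gives both bounds. □

### 6.4. A pathwise lemma

From now on, $\Xi\ge1$ denotes a random variable with $\Xi\preceq1$, which may change from line to line. For $\vartheta=(u,v)\in\mathbb L^2\times\mathbb L^2$, put $\|\vartheta\|^2=\|u\|^2+\|v\|^2$ and
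$$Q_0(\vartheta)=\|G\vartheta\|_\rho^2+\|\vartheta\|^2/T,\qquad\hat Q_0(\vartheta)=\|\hat G\vartheta\|_{\hat\rho}^2+\|\vartheta\|^2/T.$$

**Lemma 6.1.** *Almost surely, the following holds for all $\vartheta$ and $\Delta=(u,v)$ in $\mathbb L^2\times\mathbb L^2$. First,*
$$Q_0(\Delta)\le\Xi\hat Q_0(\Delta),\qquad\|G\Delta\|_{\hat\rho}^2\le\Xi Q_0(\Delta).$$
*Second, with $r=f-G\vartheta$, the quantity*
$$\mathcal E(\vartheta,\Delta)=\langle f-\hat G\vartheta,\hat G\Delta\rangle_{\hat\rho}-\langle r,G\Delta\rangle_\rho-\nu(v\star\delta)$$
*satisfies*
$$|\mathcal E(\vartheta,\Delta)|\le\frac\Xi{\sqrt T}\Big[\|\vartheta\|\sqrt{Q_0(\Delta)}+\|r\|_\rho\|\Delta\|+\min\big\{\sqrt{l_TQ_0(\Delta)},\|\Delta\|\big\}\Big].\tag{6.5}$$

*Proof.* By (2.2), $|\delta|\le\Xi\sqrt{\rho_T/T}\le\rho_T/2+\Xi^2/(2T)$. So $\hat\rho+1/T$ and $\rho_T$ are within a factor $\Xi$ of each other.

Young's inequality bounds $\|G\Delta\|^2$ and $\|\hat G\Delta\|^2$ by $2\|\Delta\|^2$. Moreover,
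$$\|(\hat G-G)\Delta\|_\infty\le\|v\|\|\delta\|\le\Xi\|\Delta\|/\sqrt T.\tag{6.6}$$
Consider the four squared norms of $G\Delta$ and $\hat G\Delta$ in $\mathbb L^2(\rho)$ and $\mathbb L^2(\hat\rho)$. After adding $\|\Delta\|^2/T$ to each, they are thus within a factor $\Xi$ of one another. This proves the first claim, and also $\int(\hat G\Delta)^2\rho_T\le\Xi Q_0(\Delta)$.

Next,
$$\mathcal E=\int f\,\hat G\Delta\,\delta-\int G\vartheta\,\hat G\Delta\,\delta-\langle(\hat G-G)\vartheta,\hat G\Delta\rangle_{\hat\rho}+\langle r,v\star\delta\rangle_\rho-\nu(v\star\delta).$$
We bound the five terms in absolute value.

- The first is at most $(\int f^2\delta^2/\rho_T)^{1/2}(\Xi Q_0(\Delta))^{1/2}$, and also at most $\sqrt2\|f\delta\|\|\Delta\|$. By (2.2), this gives the minimum in (6.5).
- The second and third are at most $\Xi\|\vartheta\|\sqrt{Q_0(\Delta)/T}$, by (2.2) and (6.6).
- The fourth is at most $\Xi\|r\|_\rho\|\Delta\|/\sqrt T$, by (6.6).
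- The fifth is at most $\Xi\|\Delta\|/T$ by (2.4), and is absorbed by the minimum. □

We shall use the lemma through the identity
$$J(\hat G\Delta)-\langle\hat G\vartheta,\hat G\Delta\rangle_{\hat\rho}=\langle r,G\Delta\rangle_\rho-\nu(G\Delta)+\mathcal E(\vartheta,\Delta).\tag{6.7}$$

### 6.5. Proof of Theorem 3.2

Define $Q,\hat Q$ on $\mathcal H$ like $Q_0,\hat Q_0$, with $\tau|\vartheta|^2$ in place of $\|\vartheta\|^2$. Since $Q-Q_0=\hat Q-\hat Q_0\ge0$, Lemma 6.1 gives $Q\le\Xi\hat Q$.

Let $\vartheta_\circ$ minimize $\mathcal R(\vartheta)=\|f-G\vartheta\|_\rho^2+\tau|\vartheta|^2/T$ over $\mathcal H$. Put $r=f-G\vartheta_\circ$ and $\Delta=\hat\vartheta-\vartheta_\circ$. As $\mathcal R$ is quadratic,
$$\|\hat\vartheta-(b,\phi)\|_V^2\le\mathcal R(\hat\vartheta)=\mathcal R(\vartheta_\circ)+Q(\Delta).\tag{6.8}$$
The normal equations of $\hat\vartheta$ and $\vartheta_\circ$, together with (6.7), give
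$$\hat Q(\Delta)=\mathcal E(\vartheta_\circ,\Delta)-\nu(G\Delta).\tag{6.9}$$

Let $(\vartheta_j)$ be an orthonormal eigenbasis of the Gram operator. Set
$$N=\sum_j\frac{\nu(G\vartheta_j)^2}{\lambda_j+1/T},\qquad\mathcal K(x)=\sum_j\frac{(G\vartheta_j)^2(x)}{\lambda_j+1/T}.$$
Then $\nu(G\Delta)^2\le NQ(\Delta)$. By (6.2), $\|N\|_{(q)}\le CT^{-1}\int\mathcal K(x)\|\hat\rho(x)\|_{(q)}dx$.

We now insert (2.3). Its first term contributes a multiple of $\int\mathcal K\rho\le\mathcal N$. For its second term, $\mathcal K/T$ is bounded by the right-hand side of (3.1). The function $(T\rho)^{1/(2q)}\mathbf 1_{\rho<1/T}$ is at most $1$ and has bounded integral. Consequently,
$$N\preceq\big(\mathcal N+\min(m,L_\varphi(m))+1\big)/T.\tag{6.10}$$

For (i), combine (6.5), (6.9) and $\|\Delta\|^2\le TQ(\Delta)/\tau$:
$$Q(\Delta)\le\Xi\Big[\frac{\|\vartheta_\circ\|^2+l_T}T+\frac{\|r\|_\rho^2}\tau+N\Big]\le\Xi\Big[\frac{\mathcal R(\vartheta_\circ)}\tau+\frac{l_T}T+N\Big].$$
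Hölder's inequality, (6.10) and (6.8) prove (3.3). They also show that $\mathcal R(\hat\vartheta)\preceq B$, where $B$ is the right-hand side of (3.3).

For (ii), use instead $\|\Delta\|^2\le s_{m,p}Q(\Delta)$. The identity $\|f\|_\rho^2=\mathcal R(0)=\mathcal R(\vartheta_\circ)+Q(\vartheta_\circ)$ gives $\|r\|_\rho\le C$ and $\|\vartheta_\circ\|^2\le Cs_{m,p}$. Since $\mathcal N\le m+p$, we obtain $Q(\Delta)\preceq(s_{m,p}+m+p)/T$.

The $V$-projection $\vartheta^V$ of $(b,\phi)$ on $\mathcal H$ satisfies $|\vartheta^V|^2\le s_{m,p}\|f\|_\rho^2$. Inserting $\mathcal R(\vartheta_\circ)\le\mathcal R(\vartheta^V)$ in (6.8) ends the proof. □

### 6.6. Proof of Proposition 3.3

Let $E\subset\mathbb L^2(\rho)$ be finite-dimensional and let $(\vartheta_j)$ be any orthonormal basis of $\mathcal H$. The Eckart–Young theorem on best finite-rank approximation in Hilbert–Schmidt norm gives
$$\mathcal N\le\dim E+T\sum_j\operatorname{dist}_\rho(G\vartheta_j,E)^2.\tag{6.11}$$

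(i) We have $\dim E_{n,M}\le Cn(M+\log T)$. Let $g$ be a scalar or $\ell^2$-valued function with $|g|\le Ce^{|x|}$ and $|g^{(n)}|\le Le^{|x|}$. Let $\Pi g$ be its Taylor polynomial of degree $n-1$ on each cell, and zero outside $[-R,R]$. The cells in $[k,k+1]$ have length at most $\langle k\rangle^2/M$. The Gaussian bound on $\rho$ therefore yields
$$\int|g-\Pi g|^2\rho\le C(L^2M^{-2n}+1/T).\tag{6.12}$$

Take $n=\beta+s+1$, an orthonormal basis $(v_j)$ of $\Sigma$, and $g=(v_j\star\rho)_j$. Then $|g|\le\|\rho\|$. Further, $|g^{(n)}(x)|$ is the norm of the form $v\mapsto v^{(s)}\star\rho^{(\beta+1)}(x)$ on $\Sigma$, so
$$|g^{(n)}(x)|^2\le\frac1\gamma\int\rho^{(\beta+1)}(x-y)^2e^{2|y|}dy\le\frac C\gamma e^{2|x|}.$$
With $E=S_m+E_{n,M}$, we obtain $\mathcal N\le m+C(M+\log T+TM^{-2n}/\gamma)$. Choose $M=\lceil(T/\gamma)^{1/(2n+1)}\rceil$.

(ii) If $h\in\operatorname{span}(h_0,\dots,h_{k-1})$, then $h'\in\operatorname{span}(h_0,\dots,h_k)$ and $\|h'\|^2\le2k\|h\|^2$. Put $n=\lceil\log T\rceil$ and $L^2=2(m+2p+n)$.

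Using $\|h\|_\infty^2\le\|h\|\|h'\|$, we get $L_\varphi(m)\le L$. In the same way, $g=(G\vartheta_j)_j$ satisfies $|g|^2\le2L$ and $|g^{(n)}|^2\le2L^{2n+1}$.

Let $E$ consist of the piecewise polynomials of degree less than $n$ on $[-C_1\sqrt n,C_1\sqrt n]$, with the fewest equal cells of length at most $n/(e^2L)$. Then $\dim E\le n+CL\sqrt n$. The squared Taylor remainder is at most $2Le^{-2n}\le C/T$. For $C_1$ large, the tails also contribute at most $C/T$. Now apply (6.11). □

### 6.7. Proofs of Theorem 3.4 and Corollary 3.5

Here $\hat Q_0,J,\nu,\mathcal E$ refer to the stationary path on $[T,2T]$. Fix $i$, and put $\Delta_j=\hat\vartheta_j-\hat\vartheta_i$ and $\Delta=\tilde\vartheta-\hat\vartheta_i$. Let $r=f-G\hat\vartheta_i$ and $R_i=\|r\|_\rho^2+\|\hat\vartheta_i\|^2/T$. By Section 6.5, $R_i\preceq B_i$.

The definition of $\tilde\vartheta$, (6.7) and (6.5) give
$$\begin{aligned}\tfrac12\hat Q_0(\Delta)&\le\langle r,G\Delta\rangle_\rho-\langle\hat\vartheta_i,\Delta\rangle/T+\mathcal E(\hat\vartheta_i,\Delta)-\nu(G\Delta)\\&\le\Xi\sqrt{(R_i+l_T/T)\,Q_0(\Delta)}+|\nu(G\Delta)|.\end{aligned}$$

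Each $\Delta_j$ is known at time $T$. So $Y_j=\nu(G\Delta_j)$ is the terminal value of a continuous local martingale with bracket $\langle Y_j\rangle=\sigma^2\|G\Delta_j\|_{\hat\rho}^2/T$. For $\Delta_j\neq0$, let $a_j=\sigma^2Q_0(\Delta_j)/T$.

Integrate the exponential supermartingale against a centred normal law of variance $1/a_j$. This is the method of mixtures, see [19]. It shows that
$$\mathcal L_j=\Big(1+\frac{\langle Y_j\rangle}{a_j}\Big)^{-1/2}\exp\frac{Y_j^2}{2(a_j+\langle Y_j\rangle)}$$
has expectation at most $1$. Markov's inequality and a union bound give $\max_j\log^+\mathcal L_j\preceq1+\log|\mathcal M|$.

By Lemma 6.1, $\langle Y_j\rangle\le\Xi a_j$ for all $j$. Hence $Y_j^2\le\Xi(1+\log|\mathcal M|)Q_0(\Delta_j)/T$ for all $j$. It follows that
$$Q_0(\Delta)\le\Xi\big[R_i+(l_T+\log|\mathcal M|)/T\big].$$
The loss of $\tilde\vartheta$ is at most $2R_i+2Q_0(\Delta)$, which proves the theorem.

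For the corollary, Girsanov's theorem gives a density of the observed path with respect to the stationary one. Its second moment is at most
$$\Big(\int\mu_0^2/\rho\Big)\exp\Big(\sigma^{-2}\int_0^\infty\|\phi\star\mu_t-\phi\star\rho\|_\infty^2dt\Big).$$
The term $Q(\Delta)$ in (6.8) and the loss of $\tilde\vartheta$ were bounded in $\mathbb L^2(\mathbb P)$. The Cauchy–Schwarz inequality concludes. □

### 6.8. Proof of Theorem 4.1

Choose $s'=s$ and $\gamma=\lceil T^{1/(2\beta+2s+4)}\rceil$. If $a<\infty$, choose $n=a$ and $M=\lceil T^{1/(2a+1)}\rceil$. If $a=\infty$, choose $n=M=1$ and $b_0=b$. Let $\chi\in C_c^\infty$ equal $1$ on $[-1,1]$, and set
$$u=b_0\mathbf 1_{[-R,R]}+\Pi(b-b_0),\qquad v=\phi\,\chi(\cdot/R).$$
Since $|b_0|\le2A\langle x\rangle^\ell$, we have $|(u,v)|^2\le C(R^{2\ell+1}+\gamma)$. By (6.12) and the Gaussian tails, $\|b-u\|_\rho^2\le CM/T$.

If $Y,Y'$ are independent with density $\rho$, then
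$$\|(\phi-v)\star\rho\|_\rho^2\le\mathbb E(\phi-v)^2(Y-Y')\le C/T.$$
Finally, $m\le d+C(M+R)$, and Proposition 3.3 gives $\mathcal N\le m+C(R+\gamma)$. As $\log|\mathcal M|\le CR$, Theorem 3.4 bounds the risk by $C(M+\gamma+R^{2\ell+1})/T$. This is the announced rate. □

### 6.9. Proof of Theorem 4.2

Rescaling space reduces the proof to $\sigma^2=2$, with another value of $\varepsilon$. Then $f=-\rho'/\rho$. Let $\rho_G$ be the standard normal density.

Let $I$ be a finite set depending on $T$. Parameters $\omega_j\in[-1,1]$ are indexed by $j=(i,e)\in I\times\{1,2\}$, and $\partial_j=\partial/\partial\omega_j$. For a family $(H_j)$ and a unit vector $z$, write $H_z=\sum_jz_jH_j$.

**Lemma 6.2.** *Consider models with even densities $\rho_\omega\propto\rho_0e^{-U_\omega}$, where $\rho_0$ is smooth and $\omega\mapsto U_\omega$ is $C^2$ with values in $C_b^2(\mathbb R)$. Put $H_j=\sqrt T\,\partial_jU_\omega$. Let $g_i$, $i\in I$, be supported in $[0,1]$, and let $g_{i,e}$ be the odd function equal to $g_i(x-e)$ for $x\ge0$. Suppose that, uniformly in $\omega,z,i$ as $T\to\infty$,*
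$$\|\rho_\omega/\rho_G-1\|_\infty+\|H_z\|+\|H_z'-g_z\|\to0,$$
$$|f_\omega(x)|\le C\langle x\rangle,\qquad\|g_z\|\le C,\qquad\|g_i\|\ge c.$$
*Then, for large $T$, every estimator has maximal risk at least $c|I|/T$.*

*Proof.* The functions $\eta_j=\sqrt T\,\partial_j\rho_\omega=-\rho_\omega(H_j-\int H_j\rho_\omega)$ are even. They satisfy $\eta_j'=-\rho_\omega H_j'-f_\omega\eta_j$. The assumptions thus imply, uniformly,
$$\int(\eta_z'+\rho_Gg_z)^2\,\frac{e^{|x|}}{\rho_G}\to0.\tag{6.13}$$
Let $\mathsf Sh=h(\cdot-1)+h(\cdot+1)$, and define the test functions
$$t_{i,1}=\mathsf S\eta_{i,2}',\qquad t_{i,2}=-\mathsf S\eta_{i,1}'.$$
They have four properties.

(a) $\sum_j\partial_jt_j=0$, by symmetry of second derivatives in $\omega$.

(b) $\sum_j\int(v\star\eta_j)t_j=0$ for every $v\in\mathbb L^2(e^{-|x|}dx)$. Indeed, $\int(v\star\eta_j)t_j=\int v\,(\eta_j\star t_j)$ by evenness, and $\eta_{i,1}\star\mathsf S\eta_{i,2}'=\eta_{i,2}\star\mathsf S\eta_{i,1}'$.

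(c) $\int t_z^2/\rho_\omega\le C$, by (6.13) and $\rho_G(x)/\rho_G(x\pm1)\le Ce^{|x|}$.

(d) By (6.13) and the supports of the $g_{i,e}$,
$$\sum_{e=1}^2\int H_{i,e}'t_{i,e}=2\int_0^1g_i^2(x)[\rho_G(x+1)-\rho_G(x+2)]dx+o(1)\ge c.$$

Let $D_\omega=\hat b+\hat\phi\star\rho_\omega-f_\omega$, so that the loss is $\|D_\omega\|_{\rho_\omega}^2$. For fixed data, $\sqrt T\,\partial_jD_\omega=\hat\phi\star\eta_j-H_j'$. Gaussian decay justifies differentiation under the integral, and (a), (b), (d) give
$$-\sum_j\partial_j\int D_\omega t_j\ge c|I|/\sqrt T.\tag{6.14}$$

Give $\omega$ the prior density $\pi_0(\omega)=\prod_j\cos^2(\pi\omega_j/2)$. Let $p_\omega$ be the Girsanov likelihood with respect to the law at $\omega=0$. Itô's formula for $U_\omega(X)$ shows that $p_\omega$ is $C^1$ in $\omega$ for each path. For one path,
$$\partial_j\log p_\omega=\frac1{\sqrt T}\Big[\frac{\eta_j}{\rho_\omega}(X(0))-\frac1{\sqrt2}\int_0^TH_j'(X(t))dW(t)\Big].$$
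Scores of independent paths add. Hence $Z_j=\partial_j\log(\pi_0p_\omega)$ satisfies $\mathbb EZ_j^2\le C$ under the joint law of $\omega$ and the data.

We may assume that the Bayes risk is finite. Integrate (6.14) against $\pi_0p_\omega$, by parts in $\omega$, and then over the data. Using (c) and the Cauchy–Schwarz inequality,
$$\frac{c|I|}{\sqrt T}\le\mathbb E\int D_\omega\sum_jZ_jt_j\le C\big(\mathbb E\|D_\omega\|_{\rho_\omega}^2\big)^{1/2}|I|^{1/2}.$$
This proves the lemma. □

For both parts of the theorem, fix a nonzero $\psi\in C_c^\infty(0,1)$ and let $\Psi=\psi^{(\beta+2)}$. For a large integer $K$, put
$$I=\mathbb Z\cap[K/4,K/2],\qquad\Psi_i(x)=\Psi(Kx-i),\qquad\Psi_{i,e}(x)=\Psi_i(|x|-e).$$
The $\Psi_i$ have disjoint supports in $[1/4,3/4]$.

*Proof of (i).* Take $\rho_0=\rho_G$, $U_\omega=(TK)^{-1/2}\sum_j\omega_j\Psi_j$, $\phi=0$ and $b=x+U_\omega'$. Let $K=\lfloor c_1T^{1/(2a+1)}\rfloor$. For $c_1$ small, $U_\omega'\in\mathcal U^a$.

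With $g_i=K^{-1/2}\Psi_i'$, we have $H_z'=g_z$, $\|H_z\|\le C/K$, $\|g_i\|=\|\Psi'\|$ and $\|g_z\|=\sqrt2\|\Psi'\|$. Lemma 6.2 gives the bound $cK/T$.

*Proof of (ii). Step 1: the potential.* Let $K=\lfloor c_1T^{1/(2\beta+2s+4)}\rfloor$, and fix a nonzero even $\chi\in C_c^\infty(-1/4,1/4)$. Set
$$\zeta(x)=c_2K^{-\beta-1}\chi(x)\cos(Kx^2),\qquad\rho_0=\Big(1-\int\zeta\Big)\rho_G+\zeta,\qquad b_T=-\rho_0'/\rho_0.$$
The derivatives of $\zeta$ up to order $\beta+1$ are $O(c_2)$. So $b_T-x\in\mathcal U^\beta$ for a small fixed $c_2$. Also $\|\rho_0/\rho_G-1\|_\infty\to0$.

Van der Corput's second derivative estimate gives $|\int\chi(x)e^{\mathrm i(\pm Kx^2-kx)}dx|\le CK^{-1/2}$, uniformly in $k$. Thus
$$\|\zeta^*\|_\infty\le CK^{-\beta-3/2}.\tag{6.15}$$

*Step 2: the interactions.* Let
$$P_j=K^{\beta+1}\Psi_j,\qquad\Phi_\omega=T^{-1/2}\sum_j\omega_jP_j,\qquad\phi_\omega=\Phi_\omega'.$$
For $c_1$ small, $\phi_\omega\in\mathcal U^s$. Moreover, $\|\phi_\omega\|\le C$ and $\|\Phi_\omega\|+\|\Phi_\omega\|_\infty\le C/K$.

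The map $U\mapsto\Phi_\omega\star(\rho_0e^{-U}/\int\rho_0e^{-U})$ acts on even bounded continuous functions. It is smooth in $(\omega,U)$ and has Lipschitz constant at most $2\|\Phi_\omega\|_\infty\le1/2$. Let $U_\omega$ be its fixed point, and let $\rho_\omega\propto\rho_0e^{-U_\omega}$.

By the implicit function theorem, $U_\omega$ is smooth in $\omega$. This holds in $C_b^2$ because $U_\omega=\Phi_\omega\star\rho_\omega$. Since $-\rho_\omega'/\rho_\omega=b_T+\phi_\omega\star\rho_\omega$, the triple $(b_T,\phi_\omega,\rho_\omega)$ is a model.

As $\Psi=\psi^{(\beta+2)}$, we can integrate by parts $\beta+2$ times in any convolution with $\rho_G$. This convolution therefore multiplies the $\mathbb L^2$ and sup norms of $\Phi_\omega$, $P_z$ and $P_z'$ by at most $CK^{-\beta-2}$. Using also $\int|\zeta|\le CK^{-\beta-1}$, we get
$$\|U_\omega\|_\infty\le2\|\Phi_\omega\star\rho_0\|_\infty\le CK^{-\beta-2}.$$
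Hence $\|\rho_\omega/\rho_0-1\|_\infty\le CK^{-\beta-2}$. Together with (6.15), this gives, for $h\in\{P_z,P_z'\}$,
$$\|h\star\zeta\|\le CK^{-\beta-3/2}\|h\|,\qquad\|h\star(\rho_\omega-\zeta)\|\le CK^{-\beta-2}\|h\|.\tag{6.16}$$

*Step 3: the conditions of Lemma 6.2.* Differentiating the fixed point equation gives
$$H_z=P_z\star\rho_\omega+\Phi_\omega\star\eta_z .$$
We have $\|P_z\|\le CK^{\beta+1/2}$, $\|P_z'\|\le CK^{\beta+3/2}$ and $\int|\eta_z|\le C\|H_z\|$. By (6.16), $\|H_z\|\le C/K+C\|H_z\|/K$, so $\|H_z\|\le C/K$.

Put $g_i=K^{\beta+1}\Psi_i'\star\zeta$. It is supported in $[0,1]$, and $g_{i,e}=P_{i,e}'\star\zeta$. Again by (6.16), $\|g_z\|\le C$ and
$$\|H_z'-g_z\|\le CK^{-1/2}+\|\phi_\omega\|\int|\eta_z|\le CK^{-1/2}.$$

Finally, uniformly in $x$,
$$\begin{aligned}g_i(x+i/K)&=c_2\int\Psi'(y)\chi(x-y/K)\cos(Kx^2-2xy+y^2/K)\,dy\\&=c_2\,\chi(x)\operatorname{Re}\big[e^{\mathrm iKx^2}(\Psi')^*(2x)\big]+O(1/K).\end{aligned}$$
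The oscillating part of the square has an integral that tends to zero. Therefore
$$\|g_i\|^2\to\frac{c_2^2}2\int\chi^2(x)|(\Psi')^*(2x)|^2dx.$$
This limit is positive, because $(\Psi')^*$ is a nonzero entire function. Lemma 6.2 gives the bound $cK/T$, which is the announced rate. □

## References

[1] H.P. McKean, A class of Markov processes associated with nonlinear parabolic equations. *Proc. Natl. Acad. Sci. USA* **56** (1966) 1907–1911.

[2] A.-S. Sznitman, Topics in propagation of chaos. *Lecture Notes in Math.* **1464**. Springer (1991) 165–251.

[3] L. Della Maestra and M. Hoffmann, Nonparametric estimation for interacting particle systems: McKean–Vlasov models. *Probab. Theory Related Fields* **182** (2022) 551–613.

[4] D. Belomestny, M. Podolskij and S.-Y. Zhou, On nonparametric estimation of the interaction function in particle system models. arXiv:2402.14419 (2024).

[5] C. Amorino, D. Belomestny, V. Pilipauskaitė, M. Podolskij and S.-Y. Zhou, Polynomial rates via deconvolution for nonparametric estimation in McKean–Vlasov SDEs. arXiv:2401.04667 (2024).

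[6] M. Hoffmann, Adaptive estimation in diffusion processes. *Stochastic Process. Appl.* **79** (1999) 135–163.

[7] A. Dalalyan, Sharp adaptive estimation of the drift function for ergodic diffusions. *Ann. Statist.* **33** (2005) 2507–2528.

[8] F. Comte and V. Genon-Catalot, Drift estimation on non-compact support for diffusion models. *Stochastic Process. Appl.* **134** (2021) 174–207.

[9] V. Genon-Catalot and C. Larédo, Parametric inference for ergodic McKean–Vlasov stochastic differential equations. *Bernoulli* **30** (2024) 1971–1997.

[10] G.A. Pavliotis and A. Zanoni, A method of moments estimator for interacting particle systems and their mean field limit. *SIAM/ASA J. Uncertain. Quantif.* **12** (2024) 262–288.

[11] G.A. Pavliotis and A. Zanoni, A Fourier-based inference method for learning interaction kernels in particle systems. arXiv:2505.05207 (2025).

[12] F. Comte, V. Genon-Catalot and C. Larédo, Nonparametric moment method for scalar McKean–Vlasov stochastic differential equations. *ESAIM: PS* **29** (2025) 400–449.

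[13] Q. Lang and F. Lu, Learning interaction kernels in mean-field equations of 1st-order systems of interacting particles. arXiv:2010.15694 (2020).

[14] A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* **7** (2007) 331–368.

[15] Yu.A. Kutoyants, *Statistical Inference for Ergodic Diffusion Processes*. Springer (2004).

[16] C. Aeckerle-Willems and C. Strauch, Concentration of scalar ergodic diffusions and some statistical implications. arXiv:1807.11331 (2018).

[17] R.D. Gill and B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** (1995) 59–79.

[18] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd edn. Springer (1999).

[19] V.H. de la Peña, M.J. Klass and T.L. Lai, Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32** (2004) 1902–1933.
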